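\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\GG}{\mathbb{G}}

\title{Efficient Confidence Regions for the Identified Set\\ in Conditional Moment Inequality Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs a confidence region for conditional moment inequality models with bounded moment functions. The region covers the identified set at every sample size and under every distribution, and it is asymptotically efficient at each smooth distribution whose inequalities bind at isolated, nondegenerate points. Up to a first stage error, any Hausdorff accuracy that some valid region attains with $(1-\varepsilon)n$ observations is attained by this region with $n$, even if the competitor is designed for the true distribution. No constraint qualification is needed. The factor $\log n$ in the rate of Armstrong (2014a) is replaced by the logarithm of a covering number, and disappears in some models. In regular models, including interval regression in any dimension, the factor cannot be removed, and I obtain the exact optimal constant. In these models, variance weighted Kolmogorov--Smirnov regions based on cubes need asymptotically at least four times as many observations for the same accuracy.
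\end{abstract}

\section{Introduction}

This paper determines how small a confidence region for the identified set of a conditional moment inequality model can be, and constructs a region of that size. Given a known function $m$ and an iid sample $(X_i,W_i)$ from $P$, the object of interest is
\[
\Theta_0(P)=\{\theta\in\Theta: E_P[m(W_i,\theta)\mid X_i]\ge0\text{ a.s.}\}.
\]
A region $\cC_n$ is required to satisfy
\begin{equation}\label{cover}
\inf_{P\in\cP}P(\Theta_0(P)\subseteq\cC_n)\ge1-a
\end{equation}
over a class $\cP$ that imposes no smoothness. Its accuracy is measured by the Hausdorff distance $d_H(\cC_n,\Theta_0(P))$.

Armstrong (2014a) inverts a Kolmogorov--Smirnov (KS) statistic with truncated inverse variance weights. His main result is that this gives (\ref{cover}) asymptotically, with a Hausdorff distance of order $(\log n/n)^{\alpha/(d+2\alpha)}$. Here $d$ is the dimension of $X_i$, and $\alpha$ is the order of contact of the conditional mean with zero. The exponent and the logarithm match the minimax rate of Stone (1982). This leaves open whether another valid region is smaller, in rate or in constant, at the distribution that actually generated the data. I answer this question for smooth distributions with isolated contact points.

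The region proposed here satisfies (\ref{cover}) in finite samples, with explicit critical values. The main result, Theorem \ref{main}, compares it with an arbitrary competitor that has $(1-\varepsilon)n$ observations. The competitor may be tailored to $P$, and needs only to cover each point of the identified set. Apart from a first stage error, the probability that the proposed region extends beyond a given distance from $\Theta_0(P)$ is at most a constant times the same probability for the competitor. The identified set may be nonconvex, may have corners or empty interior, and may violate the angle condition behind Armstrong's rate.

Three further results make the gain explicit. First, $\log n$ can be replaced in the rate by $\log N_n$, where $N_n$ counts the locations at which the inequalities can bind (Theorem \ref{rate}). This removes the logarithm in smooth selection models and in Armstrong's slowly converging example. Second, in regular models where the contact point moves with $\theta$, the best attainable distance is $(\kappa+o(1))(\log n/n)^{2/(d+4)}$ for an explicit $\kappa=\kappa(P)>0$, and the proposed region attains it (Theorem \ref{exact}). Third, in these models the variance weighted KS region based on cubes needs at least four times as many observations. With a scalar regressor and Armstrong's recommended truncation, the factor exceeds ten (Theorem \ref{ks}).

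The efficiency results use stronger conditions than Armstrong's upper bound. They need a two sided bound on the order of contact, as in his comparison of estimators, and an accurate first stage estimate. For $\alpha=2$, any H\"older smoothness above two provides such an estimate. Section \ref{other} explains how to keep his rate when these conditions fail.

Coverage of the whole identified set is studied by Chernozhukov, Hong and Tamer (2007) and Romano and Shaikh (2010), and coverage of its points by Imbens and Manski (2004). Methods for conditional inequalities include those of Andrews and Shi (2013) and Chernozhukov, Lee and Rosen (2013). The closest successors to Armstrong (2014a) are Armstrong and Chan (2016) and Chetverikov (2018), who obtain less conservative critical values for multiscale tests of a single parameter value, at the same logarithmic rate. Armstrong (2018) ranks several families of such tests. Armstrong (2014b) gives a sharp minimax bound for a scalar parameter in a normal model with finitely many moments. Kaido and Santos (2014) derive efficiency bounds for sets defined by finitely many convex moment inequalities. I am not aware of an earlier attainable efficiency bound, at a fixed distribution, for the Hausdorff distance in the conditional problem.

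Several ingredients are borrowed. The scale dependent critical values adapt those of D\"umbgen and Spokoiny (2001). Selecting tests on one part of the sample goes back at least to Cox (1975), and plays the role of moment selection in Andrews and Soares (2010). Regions formed by enlarging a set estimate appear in Beresteanu and Molinari (2008), and the way the enlargement is chosen here rests on the intersection--union principle of Berger (1982). The lower bound in Theorem \ref{exact} uses the classical device of many disjoint perturbations. D\"umbgen (2003) and Datta, Mukherjee and Sen (2024) use it to obtain constants for shape restricted confidence bands at a fixed function. Theorem \ref{main} needs a different argument, because the perturbations can overlap in an arbitrary pattern.

Section \ref{setup} defines the region and Section \ref{coverage} establishes coverage. Section \ref{efficiency} contains the results on efficiency and rates, Section \ref{applications} applies them, and Section \ref{other} gives the comparison with weighted KS regions. Section \ref{conclusion} concludes. Proofs are in the appendix.

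I write $[z]_-=\max(-z,0)$, $|A|$ for Lebesgue measure, $1_A$ for the indicator of $X\in A$, $E_n$ for a sample mean, and $\dist$ for Euclidean distance to a set. The relation $\asymp$ means that a ratio is bounded away from zero and infinity. Events defined through the random sets below are taken to be measurable. Numbered references to Armstrong (2014a) follow the 2011 arXiv version.

\section{Setup and Informal Description of Results}\label{setup}

The observations $Z_i=(X_i,W_i)$ are iid with $X_i\in[0,1]^d$. The parameter space $\Theta\subset\mathbb R^p$ is compact, and the components $m_1,\dots,m_{d_Y}$ of $m$ are bounded in absolute value by a known constant $M$. The class $\cP$ consists of all distributions on the sample space.

Set aside the last $n_0=\lceil n/\log n\rceil$ observations as a first stage sample, and let $n_1=n-n_0$. From the first stage sample, compute any estimate $\hat m_j(\theta,x)$ of $\bar m_j(\theta,x)=E_P[m_j(W_i,\theta)\mid X_i=x]$. For a tolerance $e_n\ge0$, let
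\[
\hat\Theta=\{\theta\in\Theta:\hat m_j(\theta,x)\ge-e_n\text{ for all }j,x\},
\]
with $\hat\Theta=\Theta$ if this set is empty. Section \ref{interpretable} gives concrete choices of $\hat m$ and $e_n$.

The first stage also selects the moments to be tested. Partition $[0,1]^d$ into equal dyadic cubes $\Delta$ with side in $(1/(2\log n),1/\log n]$, called cells. Let $\hat V_{j,\Delta}(\theta)=\{x\in\Delta:\hat m_j(\theta,x)<0\}$, and let $\hat K(\theta)$ be the number of pairs $(j,\Delta)$ for which this set is nonempty. For each dyadic cube $A\subseteq\hat V_{j,\Delta}(\theta)$, the pair $(j,A)$ is selected and given the weight
\[
w_\theta(j,A)=\frac1{2\hat K(\theta)}\left(\frac{|A|}{|\hat V_{j,\Delta}(\theta)|}\right)^2 .
\]
With $n_A=\sum_{i\le n_1}1_A(X_i)$ and $0/0=0$, define
\[
T_n(\theta)=\sup_{(j,A)\text{ selected}}\left\{\frac{-\sum_{i\le n_1}m_j(W_i,\theta)1_A(X_i)}{M\sqrt{n_A}}-\sqrt{2\log\frac1{a\,w_\theta(j,A)}}\right\}.
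\]
Let $\cA_n=\{\theta\in\Theta:T_n(\theta)\le0\}$ be the set of accepted values, including those for which nothing is selected. The confidence region is the smallest enlargement of $\hat\Theta$ that contains $\cA_n$:
\[
\cC_n=\{\theta\in\Theta:\dist(\theta,\hat\Theta)\le\hat\rho\},\qquad
\hat\rho=\sup_{\theta\in\cA_n}\dist(\theta,\hat\Theta),
\]
with $\hat\rho=0$ if $\cA_n$ is empty.

\subsection{Intuition for the Results}

Consider a regression line that must lie below a conditional mean. As $\theta$ moves along the boundary of the identified set, the point of tangency visits a large number $N$ of disjoint neighborhoods. A value of $\theta$ just outside the set violates the inequality in one of them, by $\mu$ standard errors, say. In some neighborhood the noise hides a violation of size about $\sqrt{2\log N}$, and no valid procedure can reject the corresponding $\theta$.

A common critical value that protects every boundary point is itself at least $\sqrt{2\log N}$. A region built from it therefore retains some values with $\mu$ near $2\sqrt{2\log N}$. Since $\mu$ grows like $\sqrt n$, this costs a factor of four in sample size.

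The region $\cC_n$ avoids the second cost. It covers $\Theta_0(P)$ as soon as one point is accepted, namely the point of $\Theta_0(P)$ farthest from $\hat\Theta$. Hence the tests need only be valid at each $\theta$ separately, and the weights keep the relevant critical values bounded. The simple form of $T_n$ loses nothing to first order. For a false $\theta$ to be accepted, the noise must offset the violation on every small cube at once. This has probability roughly $e^{-\mu^2/2}$, the same exponent as for the likelihood ratio test.

\section{Coverage of the Identified Set}\label{coverage}

Coverage uses only the bound on $m$. In particular, it does not require the first stage to be consistent.

\begin{theorem}\label{cov}
For every $n\ge3$, every first stage estimate and every $P\in\cP$, we have $P(\theta\in\cA_n)\ge1-a$ for each $\theta\in\Theta_0(P)$, and $P(\Theta_0(P)\subseteq\cC_n)\ge1-a$.
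\end{theorem}

\section{Efficiency and Rates of Convergence}\label{efficiency}

Fix $P$ and write $\Theta_0=\Theta_0(P)$. Let $\sigma_j^2(\theta,x)$ be the conditional variance of $m_j(W_i,\theta)$. Define
\[
t(\theta)=\max_j\sup_x[\bar m_j(\theta,x)]_-,\qquad
\omega(t)=\sup\{\dist(\theta,\Theta_0):\theta\in\Theta,\ t(\theta)\le t\}.
\]
The function $\omega$ converts the depth of a violation into a distance. The role of the angle condition in Armstrong (2014a, Assumption 4.4) is to make $\omega(t)=O(t)$. That condition is not imposed here.

\subsection{Efficiency under High Level Conditions}

\begin{assumption}\label{basic}
(i) The functions $m_j(\cdot,\theta)$ belong to a pointwise measurable class $\cM$, bounded by $M$, whose $L_2(Q)$ covering numbers at radius $\epsilon$ are bounded by a polynomial in $1/\epsilon$, uniformly over probability measures $Q$. (ii) $X_i$ has a density $f_X$ bounded away from zero and infinity on $[0,1]^d$. (iii) $\Theta_0$ is nonempty, and the functions $x\mapsto\bar m_j(\theta,x)$ are equicontinuous.
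\end{assumption}

The next assumption says that each $\theta$ near the identified set comes close to binding at only a few points, where the conditional mean has a minimum of order $\alpha$. These points may vary with $\theta$ in any way. The assumption is a uniform version of the growth conditions in Assumptions 4.4 and 6.1 of Armstrong (2014a), with continuity requirements added.

\begin{assumption}\label{wells}
There are constants $\alpha,\eta>0$ and $K,L\ge1$ with the following property. Each $\theta$ with $t(\theta)\le\eta$ has at most $K$ pairs $(j_b,x_b)$, called its wells, with the points $x_b\in[0,1]^d$ at least $\eta$ apart, such that:
\begin{itemize}
\item[(i)] if $\bar m_j(\theta,x)\le\eta$, then, for some $b$, $j=j_b$ and $\bar m_j(\theta,x)-\bar m_j(\theta,x_b)\ge\|x-x_b\|^\alpha/L$;
\item[(ii)] if $x$ and $x'$ are within distance $h\le\eta$ of $x_b$, then
\[
|\bar m_{j_b}(\theta,x)-\bar m_{j_b}(\theta,x')|\le Lh^\alpha(\|x-x'\|/h)^{\alpha\wedge1};
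\]
\item[(iii)] $\sigma_b^2\equiv\sigma_{j_b}^2(\theta,x_b)\ge1/L$, and $\sigma_{j_b}^2(\theta,x)\to\sigma_b^2$ as $x\to x_b$, uniformly in $\theta$ and $b$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{pilot}
With $s_n=n^{-\alpha/(d+2\alpha)}$, we have $e_n\le s_n$ and
\[
P\Big(\sup_{\theta,j,x}|\hat m_j(\theta,x)-\bar m_j(\theta,x)|\le e_n\Big)\to1.
\]
\end{assumption}

Call a possibly randomized region $\tilde\cC$ \emph{$\pi$-valid} if $Q(\theta\in\tilde\cC)\ge\pi$ for all $Q\in\cP$ and $\theta\in\Theta_0(Q)$. Any region satisfying (\ref{cover}) is $(1-a)$-valid. A sequence of regions that satisfies (\ref{cover}) only in the limit is eventually $\pi$-valid for each $\pi<1-a$.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{basic}--\ref{pilot} hold, and let $\varepsilon,\pi\in(0,1)$. There are a constant $C$ and a sequence $\delta_n\to0$ such that, for every $n$, every $\pi$-valid region $\tilde\cC$ based on at most $(1-\varepsilon)n$ observations, and every $F\subseteq\Theta$,
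\begin{equation}\label{dom}
P(\cA_n\cap F\ne\emptyset)\le C\,P(\tilde\cC\cap F\ne\emptyset)+\delta_n .
\end{equation}
Moreover, for every $\rho\ge0$,
\begin{equation}\label{domH}
P\big(d_H(\cC_n,\Theta_0)>\rho+\omega(2s_n)\big)\le C\,P\big(d_H(\tilde\cC,\Theta_0)>\rho\big)+\delta_n .
\end{equation}
\end{theorem}

The proof uses $P$ only through the constants, the moduli of continuity and the probability that appear in the assumptions. The bounds are therefore uniform over classes on which the assumptions hold uniformly. The term $\omega(2s_n)$ is the error of $\hat\Theta$, and it is negligible whenever $\omega$ behaves like a power.

\begin{theorem}\label{eff}
Suppose that Assumptions \ref{basic}--\ref{pilot} hold, and that $\omega(t)\asymp t^\gamma$ as $t\downarrow0$ for some $\gamma>0$. Let $\tilde\cC_n$ be $\pi$-valid regions based on at most $(1-\varepsilon)n$ observations, and suppose that $P(d_H(\tilde\cC_n,\Theta_0)\le\rho_n)\to1$. Then, for every $\xi>0$,
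\[
P\big(d_H(\cC_n,\Theta_0)\le(1+\xi)\rho_n\big)\to1 .
\]
\end{theorem}

Validity of the competitor is used only at distributions that have the same law of $X_i$ as $P$ and a density relative to $P$ uniformly close to one. Their conditional means need not be smooth. The comparison thus concerns regions which, like Armstrong's, do not rely on smoothness for coverage.

\subsection{Rates of Convergence}

Let $N(t)$ be the least number of balls of radius $t^{1/\alpha}$ that cover
\[
\{x:\bar m_j(\theta,x)<0\text{ for some $j$ and some $\theta$ with }t(\theta)\le t\},
\]
and let $N_n=2+\sup_{t\ge s_n}N(t)$.

\begin{theorem}\label{rate}
Let $\bar r_n=(\log N_n/n)^{\alpha/(d+2\alpha)}$. Under Assumptions \ref{basic}--\ref{pilot},
\[
\lim_{B\to\infty}\limsup_{n\to\infty}P\big(d_H(\cC_n,\Theta_0)>2\omega(B\bar r_n)\big)=0 .
\]
\end{theorem}

Since $N_n=O(n)$, this gives Armstrong's rate when $\omega(t)=O(t)$. It gives a strictly faster rate if also $N_n=n^{o(1)}$.

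\subsection{Interpretable Conditions and the Exact Constant}\label{interpretable}

For $\theta\in\Theta_0$, call $(j,x)$ a contact of $\theta$ if $\bar m_j(\theta,x)=0$.

\begin{assumption}\label{smooth}
(i) $\bar m_j$ and $\sigma_j^2$ are continuous on $\Theta\times[0,1]^d$, and the functions $\bar m_j(\theta,\cdot)$ are uniformly bounded in a H\"older norm of some order $\beta\in(2,3]$. (ii) At each contact $(j,x)$ of each $\theta\in\Theta_0$, the point $x$ is interior, $\nabla_x^2\bar m_j(\theta,x)$ is positive definite, $\sigma_j^2(\theta,x)>0$, and no other component of $\bar m(\theta,x)$ is zero.
\end{assumption}

The following first stage does not require knowledge of $\beta$. Divide $[0,1]^d$ into $D_n^d$ equal cubes, where $D_n=\lceil n^{1/(d+4)}(\log n)^{-3}\rceil$. On each cube, let $\hat m_j(\theta,\cdot)$ be a least squares fit of $m_j(W_i,\theta)$ on a quadratic polynomial in $X_i$. Set $e_n=n^{-2/(d+4)}$. From here on, $\cC_n$ uses these choices.

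\begin{theorem}\label{verify}
Under Assumptions \ref{basic} and \ref{smooth}(i), $\sup_{\theta,j,x}|\hat m_j-\bar m_j|=o_P(e_n)$. If Assumption \ref{smooth}(ii) also holds, then Assumptions \ref{wells} and \ref{pilot} hold with $\alpha=2$.
\end{theorem}

One more condition allows the optimal distance to be computed. List the contacts of $\theta\in\Theta_0$ as $(j_b,x_b)$, $b=1,\dots,k(\theta)$. Let $G_b=\nabla_\theta\bar m_{j_b}(\theta,x_b)$ and $H_b=\nabla_x^2\bar m_{j_b}(\theta,x_b)$.

\begin{assumption}\label{regular}
(i) $p\ge2$, $\Theta_0$ lies in the interior of $\Theta$, $f_X$ is continuous, and $\bar m$ is twice continuously differentiable in $(\theta,x)$. (ii) For each $\theta\in\Theta_0$, the vectors $G_1,\dots,G_{k(\theta)}$ are linearly independent. (iii) Each $d\times p$ matrix $\partial^2\bar m_{j_b}(\theta,x_b)/\partial x\,\partial\theta'$ is injective on the orthogonal complement of these vectors.
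\end{assumption}

Part (iii) says that the contact points move when $\theta$ moves along the boundary. For $k(\theta)\ge1$, let $\cN(\theta)$ be the set of outward unit normals, that is, unit vectors of the form $-\sum_b\lambda_bG_b$ with $\lambda_b\ge0$. Define
\[
c_d=\int_{\|z\|^2\le2}\Big(1-\frac{\|z\|^2}2\Big)^2dz,\qquad
I_b=\frac{c_df_X(x_b)}{\sigma_b^2\sqrt{\det H_b}},\qquad
J(\theta,u)=\sum_{b=1}^{k(\theta)}I_b\,[G_b'u]_-^{(d+4)/2},
\]
and
\[
\kappa=\sup_{\theta\in\Theta_0:\,k(\theta)\ge1}\ \sup_{u\in\cN(\theta)}\left(\frac{2\,(p-k(\theta))}{(d+4)\,J(\theta,u)}\right)^{2/(d+4)},\qquad r_n=\Big(\frac{\log n}n\Big)^{2/(d+4)}.
\]
Here $p-k(\theta)$ is the dimension of the face of $\Theta_0$ that contains $\theta$. Vertices do not contribute to $\kappa$.

\begin{theorem}\label{exact}
Under Assumptions \ref{basic}, \ref{smooth} and \ref{regular}, $0<\kappa<\infty$, and the following hold for every $\xi>0$.
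\begin{itemize}
\item[(i)] $P\big(d_H(\cC_n,\Theta_0)\le(\kappa+\xi)r_n\big)\to1$.
\item[(ii)] Any $\pi$-valid regions $\tilde\cC_n$ based on $n$ observations satisfy
\[
\liminf_{n\to\infty}P\big(d_H(\tilde\cC_n,\Theta_0)\ge(\kappa-\xi)r_n\big)\ge\pi .
\]
\end{itemize}
\end{theorem}

The upper bound is for a region that covers the whole set, and the lower bound applies to regions that cover only its points. To first order, the stronger form of coverage therefore costs nothing in Hausdorff distance.

\section{Applications}\label{applications}

The models in this section are those of Armstrong (2014a, Section 5). Throughout, $f_X$ is continuous and positive. In the mean models, $W_i^L$ and $W_i^H$ are bounded, with continuous and positive conditional variances, and their conditional means $g_L$ and $g_H$ are H\"older of some order above two.

\subsection{Interval Mean and Quantile Regression}

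Write $l_\theta(x)=\theta_1+x'\theta_{-1}$. The mean model has $m=(W_i^H-l_\theta(X_i),\ l_\theta(X_i)-W_i^L)$. The quantile model has $m=(\tau-1\{W_i^H\le l_\theta(X_i)\},\ 1\{W_i^L\le l_\theta(X_i)\}-\tau)$, with $0<\tau<1$. In the quantile model, let $g_L$ and $g_H$ denote the conditional $\tau$th quantiles. I assume that these are finite, that the conditional densities are positive at them, and that the conditional distribution functions are three times continuously differentiable in $(w,x)$. The dimension $d$ is arbitrary.

\begin{assumption}\label{interval}
(i) $g_L<g_H$, and $\Theta_0$ is a nonempty subset of the interior of $\Theta$. (ii) For each $\theta\in\Theta_0$, the points where $l_\theta$ touches $g_L$ or $g_H$ are interior and affinely independent, and the function touched has a nonsingular Hessian there.
\end{assumption}

\begin{theorem}\label{intervalthm}
In both models, Assumption \ref{interval} implies the conditions of Theorem \ref{exact}. If $d=1$, then
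\[
\kappa=\sup\ \frac1{\sqrt{1+x^2}}\left(\frac{3\,\sigma^2(x)\sqrt{|g''(x)|}}{8\sqrt2\,f_X(x)}\right)^{2/5}.
\]
The supremum is over lines in $\Theta_0$ with exactly one contact, $x$ is the contact point and $g$ is the function touched. In the mean model, $\sigma^2(x)$ is the conditional variance of the corresponding endpoint. In the quantile model, it is $\tau(1-\tau)$ divided by the square of that endpoint's conditional density at $g(x)$.
\end{theorem}

\subsection{One Sided Regression with a Restricted Intercept}

Let $X_i$ be uniform on $[-1/2,1/2]$, a translate of the unit interval. Take $m=W_i^H-\theta_1-\theta_2X_i$, $g_H(x)=x^2$ and $\Theta=[0,1]\times[-1/2,1/2]$. The angle condition fails here. Armstrong (2014a, Appendix A.3) shows that the weighted KS region then converges no faster than $(\log n/n)^{1/5}$.

In this model $t(\theta)=\theta_1+\theta_2^2/4$, so $\Theta_0=\{0\}$ and $\omega(t)\asymp\sqrt t$. Assumptions \ref{basic} and \ref{smooth} hold. If $t(\theta)\le t$, violations occur only where $|x|\le2\sqrt t$, so $N_n$ is bounded. Theorem \ref{rate} gives $d_H(\cC_n,\Theta_0)=O_P(n^{-1/5})$, and Theorem \ref{eff} applies with $\gamma=1/2$.

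\subsection{Selection Model}

Let $\theta$ be scalar and $m=(\theta-W_i^L,\ W_i^H-\theta)$. Suppose that $\max g_L<\min g_H$, that both values are interior to the interval $\Theta$, and that each extremum is attained at a single point.

If these two points are interior with nonsingular Hessians, Assumption \ref{smooth} holds. If instead $d=1$ and they are endpoints of the support with nonzero derivatives, Assumption \ref{wells} holds with $\alpha=1$. To see this, give each $\theta$ the single well that belongs to the nearer end of $\Theta_0$. In both cases Theorem \ref{verify} gives Assumption \ref{pilot}, and $\omega(t)\le t$. Violations of depth at most $t$ occur within $O(t^{1/\alpha})$ of the two points, so $N_n$ is bounded. Hence the same region has Hausdorff distance $O_P(n^{-2/(d+4)})$ in the first case and $O_P(n^{-1/3})$ in the second.

\section{Comparison with Variance Weighted KS Regions}\label{other}

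Let $\hat\sigma_j(\theta,A)$ be the sample standard deviation of $m_j(W_i,\theta)1_A(X_i)$. With indicators of cubes as instruments and the maximum taken over components, Armstrong's region is
\[
\cC_n^{KS}(c)=\left\{\theta\in\Theta:\sup_{j,A}\frac{-E_nm_j(W_i,\theta)1_A}{\hat\sigma_j(\theta,A)\vee\underline\sigma_n}\le c\sqrt{\frac{\log n}n}\right\},
\]
where $A$ ranges over all axis parallel cubes in $[0,1]^d$. Suppose that the truncation points are nonrandom, with $\log n/n\le\underline\sigma_n^2\le n^{-\psi+o(1)}$ for some $\psi\in(0,1]$. His rate theorem for $\alpha=2$ requires the upper bound to hold with $\psi=d/(d+4)$, and the truncation he recommends has $\psi=1$. He obtains coverage by taking the critical value above a constant $c_0$ such that
\begin{equation}\label{c0}
\sup_{Q\in\cP}Q\left(\sup_{\theta,j,A}\frac{(E_Q-E_n)m_j(W_i,\theta)1_A}{\hat\sigma_j(\theta,A)\vee\underline\sigma_n}>c_0\sqrt{\frac{\log n}n}\right)\to0 .
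\end{equation}
The next theorem allows any such constant. The loss it describes would therefore remain if his maximal inequalities were made sharp.

\begin{theorem}\label{ks}
Suppose that the conditions of Theorem \ref{exact} and (\ref{c0}) hold, and let $\Xi=(1+\sqrt{\psi(d+4)/d})^2$. For all $c>c_0$ and $\xi>0$,
\[
P\Big(d_H(\cC_n^{KS}(c),\Theta_0)\ge\big(\Xi^{2/(d+4)}\kappa-\xi\big)r_n\Big)\to1 .
\]
\end{theorem}

Thus the KS region needs asymptotically at least $\Xi$ times as many observations as $\cC_n$. We have $\Xi\ge4$ when $\psi\ge d/(d+4)$, and $\Xi=(1+\sqrt5)^2>10$ when $\psi=d=1$.

The two approaches can be combined. The intersection of $\cC_n$ with any region covered by Theorem 3.1 of Armstrong (2014a) satisfies (\ref{cover}) asymptotically, and extends no farther from $\Theta_0$ than either region. It keeps his bound on this excess under his conditions, and the bounds of Section \ref{efficiency} under the conditions stated there.

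\section{Conclusion}\label{conclusion}

Enlarging a first stage set until it contains every accepted parameter value gives finite sample coverage of the identified set. With the multiscale tests used here, the resulting region is efficient at each smooth distribution with isolated, nondegenerate contacts. The efficiency results are asymptotic, and I do not claim that the gains in Section \ref{other} are realized at any particular sample size. They also leave out contact sets of positive dimension, and models in which several inequalities bind at the same value of $X_i$.

\appendix
\section{Appendix}

Section \ref{A1} collects empirical process bounds and Section \ref{A2} gives two facts about changes of measure. Section \ref{A3} bounds the probability that a false parameter value is accepted. Section \ref{A4} proves the theorems. Unless they have been given another meaning, $c$ and $C$ denote positive constants that do not depend on $n$ or $\theta$ and may change between lines. Expectations are under $P$ unless indicated.

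\subsection{Uniform Convergence Lemma}\label{A1}

For a sample of size $n'$, write $\GG_{n'}f=(n')^{-1/2}\sum_i(f(Z_i)-Ef)$. I use two published results for a pointwise measurable class $\cF$. First, suppose that $\cF$ has envelope $\bar f$, and that its $L_2(Q)$ covering numbers at radius $\epsilon\|\bar f\|_{Q,2}$ are bounded by a fixed polynomial in $1/\epsilon$, uniformly in $Q$. Then
\begin{equation}\label{vw}
E\sup_{f\in\cF}|\GG_{n'}f|\le C(E\bar f^2)^{1/2}
\end{equation}
(van der Vaart and Wellner, 1996, Theorem 2.14.1). Second, suppose that $|f|\le U$ and $Ef^2\le1$ on $\cF$, and let $\Gamma=\sup_{f\in\cF}\GG_{n'}f$. The inequality of Bousquet (2002) implies, for $z\ge0$,
\begin{equation}\label{bous}
P(\Gamma\ge E\Gamma+z)\le\exp\left(-\frac{z^2}{2+8U(E\Gamma+z)/\sqrt{n'}}\right).
\end{equation}

\begin{lemma}\label{unif}
Let Assumption \ref{basic}(i)--(ii) hold. For a cube $A$ and a fixed function $\varphi$ with $|\varphi|\le1$, let $\Gamma=\sup_{f\in\cM}|\GG_{n'}(f\varphi1_A)|$. Then $E\Gamma\le C|A|^{1/2}$. If $n'|A|\ge\log n$, then $P(\Gamma>C\sqrt{|A|\log n})\le n^{-2}$. Both statements also hold with a single bounded function in place of $\cM$.
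\end{lemma}

\begin{proof}
The first bound is (\ref{vw}) with envelope $M1_A$. Its entropy condition follows by applying Assumption \ref{basic}(i) to $Q(\cdot\mid X\in A)$. For the second, apply (\ref{bous}) to the functions $\pm f\varphi1_A/(C|A|^{1/2})$, with $U=C|A|^{-1/2}$ and $z=B\sqrt{\log n}$. The exponent is at most $-cB^2\log n/(1+B)$, which is below $-2\log n$ for large $B$.
\end{proof}

\subsection{Changes of Measure}\label{A2}

Call a function $\zeta(Z)$ a tilt if $E[\zeta\mid X]=0$ and $\|\zeta\|_\infty<1$. The distribution with density $1+\zeta$ relative to $P$ belongs to $\cP$ and has the same law of $X$. For a sample of size $n'$, its likelihood ratio is $\Lambda(\zeta)=\prod_{i\le n'}(1+\zeta(Z_i))$. Write $\mathbf X=(X_1,\dots,X_{n'})$, and note that $E[\Lambda(\zeta)\mid\mathbf X]=1$.

\begin{lemma}\label{holder}
For a bounded statistic $Y$, $q\ge2$ and $q'=q/(q-1)$,
\[
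|E[Y\Lambda(\zeta)]|^q\le\|Y\|_\infty^{q-2}\,EY^2\,\exp\left(\frac{q'n'E\zeta^2}{2(1-\|\zeta\|_\infty)}\right).
\]
\end{lemma}

\begin{proof}
Since $1<q'\le2$, Taylor's theorem gives
\[
E(1+\zeta)^{q'}\le1+\frac{q'(q'-1)E\zeta^2}{2(1-\|\zeta\|_\infty)}.
\]
Now use H\"older's inequality $|E[Y\Lambda]|^q\le E|Y|^q(E\Lambda^{q'})^{q/q'}$, independence, and $q(q'-1)=q'$.
\end{proof}

\begin{lemma}\label{disjoint}
Let $N\to\infty$ with $n$, and let $\zeta_1,\dots,\zeta_N$ be tilts that vanish outside disjoint sets of values of $X$. Suppose that $\max_i\|\zeta_i\|_\infty\to0$ and $\max_inE\zeta_i^2\le(2-c)\log N$ for some $c>0$. Let $Q_i$ be the tilted distributions. Then, for any statistics $Y\in[0,1]$ of $n$ observations, $E_PY\ge\min_iE_{Q_i}Y-o(1)$.
\end{lemma}

\begin{proof}
Take the conditional expectation of $Y$ given $\mathbf X$ and the observations falling in the $i$th set, subtract $E[Y\mid\mathbf X]$, and call the result $Y_i$. Then $|Y_i|\le1$ and $E_{Q_i}Y-E_PY=E[Y_i\Lambda(\zeta_i)]$. Given $\mathbf X$, the $Y_i$ are independent with mean zero, and $E[YY_i]=EY_i^2$. Bessel's inequality gives $\sum_iEY_i^2\le1$. Choose $i$ with $EY_i^2\le1/N$, and apply Lemma \ref{holder} with $q$ so large that $q'(2-c)<2$.
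\end{proof}

\subsection{Acceptance of False Parameter Values}\label{A3}

Assumptions \ref{basic}--\ref{pilot} hold in this section, and $n$ is large. Put $\nu=d+2\alpha$ and $h_n=n^{-1/\nu}$, so that $s_n=h_n^\alpha$. Let $\cE_n$ be the event that $\sup|\hat m_j-\bar m_j|\le e_n$ and that
\[
n_A\le Cn|A|,\qquad\sup_{f\in\cM}|\GG_{n_1}(f1_A)|\le C\sqrt{|A|\log n}
\]
for all dyadic cubes with $n_1|A|\ge\log n$. There are at most $2n$ such cubes, so $P(\cE_n)\to1$ by Lemma \ref{unif}. On $\cE_n$ we have $\Theta_0\subseteq\hat\Theta\subseteq\{\theta:t(\theta)\le2s_n\}$, and therefore
\begin{equation}\label{haus}
d_H(\cC_n,\Theta_0)\le\sup_{\theta\in\cA_n}\dist(\theta,\Theta_0)+\omega(2s_n),
\end{equation}
where an empty supremum is zero. Call $\theta$ \emph{shallow} if $t(\theta)\le\bar t_n\equiv s_n\log n$. The depth of a well is $t_b=[\bar m_{j_b}(\theta,x_b)]_-$. By Assumption \ref{wells}(i), $t(\theta)=\max_bt_b$ whenever $0<t(\theta)\le\eta$.

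\begin{lemma}\label{deep}
On $\cE_n$, every $\theta\in\cA_n$ is shallow.
\end{lemma}

\begin{proof}
Suppose that $t(\theta)>\bar t_n$. Then some $\bar m_j(\theta,\cdot)$ is at most $-\bar t_n/2$ within distance $(\bar t_n/2L)^{1/\alpha}$ of some point. This follows from Assumption \ref{wells}(ii) at the deepest well if $t(\theta)\le\eta$, and from equicontinuity otherwise. The neighborhood contains a dyadic cube $A$ with $|A|\asymp\bar t_n^{d/\alpha}$. This cube lies in one cell and $\hat m_j(\theta,\cdot)<0$ on it, so $(j,A)$ is selected, with weight at least $n^{-C}$. Acceptance thus requires $\sum_{i\le n_1}m_j(W_i,\theta)1_A\ge-C\sqrt{n|A|\log n}$. On $\cE_n$, this sum is at most $-cn|A|\bar t_n+C\sqrt{n|A|\log n}$. The two bounds are incompatible, because $n|A|\bar t_n^2\asymp(\log n)^{\nu/\alpha}$ and $\nu/\alpha>2$.
\end{proof}

Let $h$ be the power of two in $[h_n,2h_n)$. For $\ell=1,2,4,\dots$, a \emph{block} of size $\ell$ is the union of a dyadic cube of side $\ell h$, its core, and the dyadic cubes of that side in $[0,1]^d$ that touch it. For a well of a shallow $\theta$, let $\ell_b$ be the least size with $\ell_bh\ge(L(t_b+s_n))^{1/\alpha}$. Let $R_b$ be the block of that size whose core contains $x_b$, and let $\cR(\theta)$ be the set of these blocks. Define
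\[
v_b(x)=[\bar m_{j_b}(\theta,x)]_-1_{R_b}(x),\qquad\mu_b^2=nEv_b(X)^2/\sigma_b^2 .
\]
The following facts hold uniformly over shallow $\theta$.
\begin{itemize}
\item[(F1)] $\ell_b^\alpha\asymp1+t_b/s_n$. Hence the blocks are smaller than the cells, and those in $\cR(\theta)$ are at least $\eta/2$ apart.
\item[(F2)] If $\bar m_j(\theta,x)<s_n$, then $j=j_b$ and $x\in R_b$ for some $b$. On $R_b$, the components of $\bar m(\theta,\cdot)$ other than $j_b$ exceed a positive constant.
\item[(F3)] $v_b\le t_b$ and $\mu_b^2\asymp nt_b^{2+d/\alpha}=(t_b/s_n)^{\nu/\alpha}$. Hence $1+\mu_b^2\asymp\ell_b^\nu$, and $\mu_b^2\asymp nt_b^2|R_b|$ when $t_b\ge s_n$.
\end{itemize}
Fact (F1) is immediate. Fact (F2) and the upper bounds in (F3) follow from Assumption \ref{wells}(i), since points of $R_b$ are at least $\eta/2$ from the other wells. The lower bound on $\mu_b^2$ follows from Assumption \ref{wells}(ii), which gives $v_b\ge t_b/2$ within distance $(t_b/2L)^{1/\alpha}$ of $x_b$.

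For a set $\cR$ of at most $K$ disjoint blocks and $y\ge0$, let $S(\cR,y)$ be the event that $\cE_n$ holds and some $\theta\in\cA_n$ has $\cR\subseteq\cR(\theta)$ and $\sum_{b:R_b\in\cR}\mu_b^2\ge y$.

\begin{lemma}\label{survive}
For each $\delta\in(0,1)$ there is a $C$ such that, for large $n$ and all $\cR$ and $y$,
\[
P(S(\cR,y))\le Ce^{-(1-\delta)y/2}.
\]
\end{lemma}

\begin{proof}
Fix a small $\xi\in(0,1)$. In this proof $C$ may depend on $\xi$, and $C_1$ does not. Divide each block in $\cR$, of size $\ell$ say, into dyadic subcubes of side $\ell h/D$. By Assumption \ref{wells}(ii) and (F1), we can choose the power of two $D=D(\xi)$ so that $v_b$ oscillates by at most $\xi t_b$ on each subcube of $R_b$ whenever $t_b\ge s_n$.

Suppose that $\theta$ realizes the event. Keep only the wells with $R_b\in\cR$ and $\xi t_b\ge s_n$, and let $\mu^2$ be the sum of their $\mu_b^2$. By (F3), $y-C\le\mu^2\le C(\log n)^{\nu/\alpha}$. The claim is trivial for bounded $y$, so we may assume that some well is kept and that $y\le C(\log n)^{\nu/\alpha}$.

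On each subcube $A$ of a kept $R_b$, let $g_b$ equal $\inf_Av_b$ if this exceeds $\xi t_b$. Let $g_b$ be zero elsewhere. Then $0\le v_b-g_b\le2\xi t_b$. Put
\[
f(Z)=\sum_bg_b(X)m_{j_b}(W,\theta)/\sigma_b^2 .
\]
Where $g_b>0$ we have $\bar m_{j_b}=-v_b$. Thus (F3) and Assumption \ref{wells}(iii) give
\begin{equation}\label{moments}
-nEf=\sum_bnE[g_bv_b]/\sigma_b^2\ge(1-C_1\xi)\mu^2,\qquad nEf^2\le(1+\xi)\mu^2 .
\end{equation}

Consider a subcube $A$ on which $g_b>0$, and let $\Delta$ be its cell. On $A$ we have $\bar m_{j_b}<-s_n$, so $(j_b,A)$ is selected. Since $\hat m_j<0$ implies $\bar m_j<s_n$, facts (F1) and (F2) give $\hat V_{j_b,\Delta}(\theta)\subseteq R_b$ and $\hat K(\theta)\le2^dK$. Hence $w_\theta(j_b,A)\ge(3D)^{-2d}/(2^{d+1}K)$, and acceptance implies $\sum_{i\le n_1}m_{j_b}(W_i,\theta)1_A\ge-C\sqrt{n|A|}$. There are at most $K(3D)^d$ subcubes, so
\[
\sum_{i\le n_1}f(Z_i)\ge-C\sum_bt_b\sqrt{n|R_b|}\ge-C\mu .
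\]
Let $\tilde f=\sqrt n f/((1+\xi)\mu)$. By (\ref{moments}), $E\tilde f^2<1$. For $\xi$ small enough in terms of $\delta$, and $n$ large,
\[
\GG_{n_1}\tilde f\ge\sqrt{\frac{n_1}n}\,\frac{1-C_1\xi}{1+\xi}\,\mu-C\ge(1-\delta/4)\sqrt y-C .
\]

By (F3), $\tilde f$ belongs to the class $\cF$ of functions $\sum_Ac_A1_Af_A$ with second moment below one, where $A$ runs over the subcubes, $f_A\in\cM$ and $|c_A|\le C|A|^{-1/2}$. This class is nonrandom and pointwise measurable. By Lemma \ref{unif}, the expected supremum of $\GG_{n_1}$ over $\cF$ is at most $C$. Its elements are bounded by $U=Ch_n^{-d/2}=C\sqrt n\,s_n$, so $U(C+\sqrt y)/\sqrt{n_1}\to0$ uniformly. By (\ref{bous}), the probability of the event is at most
\[
\exp\left(-\frac{((1-\delta/4)\sqrt y-C)^2}{2+o(1)}\right)\le Ce^{-(1-\delta)y/2}.\qedhere
\]
\end{proof}

The quantities $\mu_b$ also measure the cost of making $\theta$ true. For shallow $\theta$, define
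\[
\zeta_b=\frac{v_b(X)\,(m_{j_b}(W,\theta)-\bar m_{j_b}(\theta,X))}{\sigma_{j_b}^2(\theta,X)}\ \text{ on }R_b,\qquad \zeta_b=0\ \text{ elsewhere},
\]
and let $\zeta_\theta=\sum_b\zeta_b$. These are tilts and, uniformly,
\begin{equation}\label{tilt}
\|\zeta_b\|_\infty=O(\bar t_n),\qquad nE\zeta_b^2=(1+o(1))\mu_b^2 .
\end{equation}
Let $Q_\theta$ have density $1+\zeta_\theta$. On $R_b$, this adds exactly $v_b$ to the conditional mean of $m_{j_b}(W,\theta)$, and changes the other components by $O(\bar t_n)$. By (F2), $\theta\in\Theta_0(Q_\theta)$.

\subsection{Proofs}\label{A4}

\begin{proof}[Proof of Theorem \ref{cov}]
Condition on the first stage sample throughout. Fix $\theta$ and one set $\hat V=\hat V_{j,\Delta}(\theta)$. It contains at most $|\hat V|/v$ dyadic cubes of volume $v$, and none if $v>|\hat V|$. Summing over dyadic volumes gives $\sum_{A\subseteq\hat V}(|A|/|\hat V|)^2\le\sum_{v\le|\hat V|}v/|\hat V|\le2$. Hence the weights sum to at most one.

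Let $\theta\in\Theta_0(P)$. Given the $X_i$, the variables $m_j(W_i,\theta)$ are independent, lie in $[-M,M]$ and have nonnegative means. By Hoeffding's inequality, the term of $T_n(\theta)$ indexed by $(j,A)$ is positive with probability at most $a\,w_\theta(j,A)$. This proves the first claim.

For the second, we may assume that $\Theta_0(P)$ is nonempty. Choose $\theta_l\in\Theta_0(P)$ with $\dist(\theta_l,\hat\Theta)$ increasing to $\rho^*=\sup_{\theta\in\Theta_0(P)}\dist(\theta,\hat\Theta)$. The events $\{\hat\rho\ge\dist(\theta_l,\hat\Theta)\}$ are decreasing. Each contains $\{\theta_l\in\cA_n\}$, and so has probability at least $1-a$. Their intersection is $\{\hat\rho\ge\rho^*\}$, on which $\Theta_0(P)\subseteq\cC_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $n'\le(1-\varepsilon)n$ be the competitor's sample size. Let $Y\in[0,1]$ be the probability, given its sample, that $\tilde\cC$ meets $F$. We may assume that $n$ is large and that $EY\le\pi/2$, since otherwise the claims hold with $\delta_n=1$ or $C=2/\pi$.

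\emph{Step 1: decomposing $Y$.} Given $\mathbf X$, the $W_i$ are independent. The Hoeffding decomposition (Efron and Stein, 1981) therefore gives $Y=\sum_{T\subseteq\{1,\dots,n'\}}Y_T$, where the $Y_T$ are orthogonal given $\mathbf X$ and $\sum_{T'\subseteq T}Y_{T'}=E[Y\mid\mathbf X,(W_i)_{i\in T}]$.

For a set $\cR$ of at most $K$ disjoint blocks, write $T\sim\cR$ if the points $X_i$, $i\in T$, all lie in these blocks and each block contains at least one of them. Let $Y_\cR=\sum_{T\sim\cR}Y_T$. Then
\begin{equation}\label{mobius}
\sum_{\cR'\subseteq\cR}Y_{\cR'}=E\big[Y\mid\mathbf X,(W_i:X_i\in\textstyle\bigcup\cR)\big]\in[0,1],
\end{equation}
so $|Y_\cR|\le2^K$ by inclusion and exclusion.

Let $\ell(\cR)$ be the largest size in a nonempty $\cR$. For fixed $\mathbf X$ and $T$, at most $C\ell^{dK}$ sets $\cR$ satisfy both $T\sim\cR$ and $\ell(\cR)\le\ell$. Indeed, if one such set is fixed, every block of any other must meet one of its blocks, and a block of size at most $\ell$ meets at most $C\ell^d$ blocks of size at most $\ell$. By orthogonality,
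\begin{equation}\label{bessel}
\sum_{\cR\ne\emptyset:\ \ell(\cR)\le\ell}EY_\cR^2\le C\ell^{dK}\sum_TEY_T^2\le C\ell^{dK}EY .
\end{equation}

\emph{Step 2: using validity.} Let $\theta\in F$ be shallow. Since $\theta\in\Theta_0(Q_\theta)$, we have $E_{Q_\theta}Y\ge\pi$. The likelihood ratio of $Q_\theta$ is $\prod_b\Lambda(\zeta_b)$. Given $\mathbf X$, its factors are independent with mean one, and the $b$th depends only on the observations in $R_b$. Hence (\ref{mobius}) gives
\[
\pi\le\sum_{\cR\subseteq\cR(\theta)}E\Big[Y_\cR\,\Lambda\Big(\sum_{b:R_b\in\cR}\zeta_b\Big)\Big].
\]
The term with $\cR=\emptyset$ equals $EY\le\pi/2$. Some nonempty $\cR\subseteq\cR(\theta)$ therefore contributes at least $\pi2^{-K-1}$. For this $\cR$, let $y=\sum_{b:R_b\in\cR}\mu_b^2$. Fix $q$ so large that $q'(1-\varepsilon)<1-\varepsilon/2$. Lemma \ref{holder}, (\ref{tilt}) and (F3) give
\begin{equation}\label{two}
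e^{-(1-\varepsilon/2)y/2}\le C_2\,EY_\cR^2,\qquad1+y\ge\ell(\cR)^\nu/C_2,
\end{equation}
for a constant $C_2$ that does not depend on $n$, $\theta$, $F$ or $\tilde\cC$.

\emph{Step 3: a union bound.} For each nonempty $\cR$ with $EY_\cR^2>0$, let $y_\cR$ be the least $y\ge0$ that satisfies (\ref{two}). These numbers are nonrandom. By Lemma \ref{deep} and Step 2, if $\cE_n$ holds and $\cA_n$ meets $F$, then $S(\cR,y_\cR)$ occurs for some such $\cR$. Apply Lemma \ref{survive} with $\delta=\varepsilon/4$, then (\ref{two}), then (\ref{bessel}):
\begin{align*}
P(\cE_n,\ \cA_n\cap F\ne\emptyset)
&\le C\sum_\cR e^{-(1-\varepsilon/2)y_\cR/2}\,e^{-\varepsilon y_\cR/8}
\le C\sum_\cR EY_\cR^2\,e^{-c\ell(\cR)^\nu}\\
&\le C\,EY\sum_{\ell=1,2,4,\dots}\ell^{dK}e^{-c\ell^\nu}\le C\,EY .
\end{align*}
This proves (\ref{dom}) with $\delta_n=1-P(\cE_n)$. Taking $F=\{\theta:\dist(\theta,\Theta_0)>\rho\}$ and using (\ref{haus}) gives (\ref{domH}).
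\end{proof}

\begin{proof}[Proof of Theorem \ref{eff}]
Fix $B$. If $t(\theta)\le Bs_n$, then $nE\zeta_\theta^2$ is bounded, by (F3) and (\ref{tilt}). Lemma \ref{holder} with $q=2$ gives $\pi^2\le Q_\theta(\theta\in\tilde\cC_n)^2\le C_BP(\theta\in\tilde\cC_n)$. Since $P(d_H(\tilde\cC_n,\Theta_0)>\rho_n)\to0$, all such $\theta$ lie within $\rho_n$ of $\Theta_0$ for large $n$. That is, $\rho_n\ge\omega(Bs_n)$ eventually. As $B$ is arbitrary and $\omega(t)\asymp t^\gamma$, we have $\omega(2s_n)=o(\rho_n)$. Now apply (\ref{domH}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Take $B$ large enough that $B\bar r_n\ge2s_n$, and let $t=2^iB\bar r_n$ with $i\ge1$. Consider a shallow $\theta$ with $t/2<t(\theta)\le t$. Its deepest well has $\mu_b^2\ge c(2^iB)^{\nu/\alpha}\log N_n$ by (F3). The point $x_b$ lies in the set that defines $N(t)$, and $R_b$ has side of order $t^{1/\alpha}$. There are thus at most $CN_n$ possibilities for $R_b$. Lemmas \ref{deep} and \ref{survive} give
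\[
P\Big(\cE_n,\ \sup_{\theta\in\cA_n}t(\theta)>B\bar r_n\Big)\le C\sum_{i\ge1}N_n^{1-c(2^iB)^{\nu/\alpha}} .
\]
Since $N_n\ge2$, the right side tends to zero as $B\to\infty$, uniformly in $n$. The result follows from (\ref{haus}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{verify}]
On a cube $A$ of the first stage grid, let $\varphi$ be the vector of monomials of degree at most two, in coordinates that map $A$ to the unit cube. Let $p_{j,\theta}$ be the quadratic Taylor polynomial of $\bar m_j(\theta,\cdot)$ at the center of $A$. Its coefficients in the basis $\varphi$ are bounded, and its error on $A$ is $O(D_n^{-\beta})$. The coefficient vector of $\hat m_j(\theta,\cdot)-p_{j,\theta}$ is
\[
\Big(\frac1{n_0|A|}\sum_{i>n_1}\varphi\varphi'1_A\Big)^{-1}\frac1{n_0|A|}\sum_{i>n_1}\varphi1_A\,\big(m_j(W_i,\theta)-p_{j,\theta}(X_i)\big).
\]
The expectation of the matrix being inverted has eigenvalues bounded below, and the expectation of the vector is $O(D_n^{-\beta})$. By Lemma \ref{unif} and a union bound over cubes, both differ from their expectations by $O_P((D_n^d\log n/n_0)^{1/2})$, uniformly in $A$, $j$ and $\theta$. This is $O_P(e_n(\log n)^{1-3d/2})$, and $D_n^{-\beta}=o(e_n)$. The first claim follows.

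By the Arzel\`a--Ascoli theorem, the first two $x$ derivatives of $\bar m$ are jointly continuous in $(\theta,x)$. The function $t$ is continuous, so $\Theta_0$ is compact and $\omega(t)\to0$ as $t\to0$. Fix $\theta_0\in\Theta_0$. Its contacts are nondegenerate interior minima, so there are finitely many, and they occur at distinct points. Surround these points by disjoint closed balls $B_b$ in the open cube, on which the Hessian of $\bar m_{j_b}(\theta_0,\cdot)$ is positive definite and the variance is positive.

For $\theta$ in a small neighborhood $O$ of $\theta_0$, these two properties hold uniformly. Also, $\bar m_{j_b}(\theta,\cdot)$ has a unique minimizer $x_b(\theta)$ over $B_b$, which lies in the concentric ball of half the radius. Finally, $\bar m_j(\theta,x)$ exceeds a positive constant unless $j=j_b$ and $x\in B_b$ for some $b$. Take the pairs $(j_b,x_b(\theta))$ as wells. Part (i) of Assumption \ref{wells} follows from strong convexity. Part (ii) holds because the gradient vanishes at $x_b(\theta)$ and the Hessian is bounded. Part (iii) follows from uniform continuity. Finitely many neighborhoods $O$ cover $\Theta_0$, and hence cover $\{\theta:t(\theta)\le\eta\}$ for small $\eta$.
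\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
\emph{Local structure.} Use the neighborhoods $O$ from the previous proof, taken to be small balls. By the implicit function theorem, $x_b(\theta)$ is continuously differentiable, with derivative $-H_b^{-1}\partial^2\bar m_{j_b}/\partial x\,\partial\theta'$. The function $\phi_b(\theta)=\bar m_{j_b}(\theta,x_b(\theta))$ has gradient $G_b$, and within $O$ we have $\Theta_0=\{\phi_b\ge0\text{ for all }b\}$. Shrink the balls before taking a finite subcover, so that these properties extend beyond their closures and the gradients are uniformly linearly independent. Wells of positive depth are the negative local minima of the components of $\bar m(\theta,\cdot)$, so they do not depend on which ball is used. A second order expansion at $x_b$ and a change of variables give, uniformly over shallow $\theta$,
\begin{equation}\label{info}
\mu_b^2=(I_b+o(1))\,n\,t_b^{(d+4)/2},
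\end{equation}
where $I_b$ is evaluated at the well and is continuous in $\theta$.

For $u=-\sum_b\lambda_bG_b\in\cN(\theta)$, the $\lambda_b$ are uniformly bounded and $1=-\sum_b\lambda_bG_b'u$. Hence $\max_b[G_b'u]_-$ and $J(\theta,u)$ are bounded away from zero, and $\kappa<\infty$. A boundary point of $\Theta_0$ has a contact. By linear independence, some nearby point of $\Theta_0$ has exactly one contact. Since $p\ge2$, this gives $\kappa>0$.

\emph{Part (i).} Let $\theta\notin\Theta_0$ be shallow, let $\theta_0$ be a nearest point of $\Theta_0$, and let $\rho=\|\theta-\theta_0\|$. Since $\rho\le\omega(\bar t_n)\to0$, both points lie in one ball $O$. The Kuhn--Tucker conditions give $\theta=\theta_0+\rho u$ with $u\in\cN(\theta_0)$. The wells of $\theta$ that continue the contacts of $\theta_0$ have depths $t_b=\rho([G_b'u]_-+o(1))$. In particular $\rho=O(\bar t_n)=o(h_n)$. Let $\cR$ consist of the blocks of those among these wells that have positive depth. By (\ref{info}),
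\[
\sum_{b:R_b\in\cR}\mu_b^2=n\rho^{(d+4)/2}(J(\theta_0,u)+o(1)).
\]
Write $k=k(\theta_0)$, and suppose that $\rho\ge(\kappa+\xi/2)r_n$. By the definition of $\kappa$ and the lower bound on $J$, this sum is at least $y_k=(2(p-k)/(d+4)+c)\log n$ for some $c=c(\xi)>0$.

The points of $\Theta_0$ with $k$ contacts lie in finitely many compact subsets of $C^1$ manifolds of dimension $p-k$. They are therefore covered by $O(h_n^{-(p-k)})$ balls of radius $h_n$. For $\theta_0$ in one such ball, the wells in question lie within $O(h_n)$ of a bounded number of fixed points, so each has $O(\log n)$ possible blocks. Hence there are at most $n^{(p-k)/(d+4)+o(1)}$ possible sets $\cR$. By Lemma \ref{survive} with small $\delta$, the union of the events $S(\cR,y_k)$ over these sets and over $k\le p$ has probability tending to zero. The expansion of $t_b$ also gives $\omega(2s_n)=O(s_n)=o(r_n)$. Part (i) now follows from Lemma \ref{deep} and (\ref{haus}).

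\emph{Part (ii).} Fix $\theta_0\in\Theta_0$ with $1\le k=k(\theta_0)<p$, a normal $u=-\sum_b\lambda_bG_b\in\cN(\theta_0)$ and a number $\kappa'>0$. On the manifold $\{\phi_1=\dots=\phi_k=0\}$, choose $N=n^{(p-k)/(d+4)+o(1)}$ points $\theta_{0i}$ that are within $1/\log n$ of $\theta_0$ and at least $h_n\log n$ apart. Let $\theta_i=\theta_{0i}+\kappa'r_nu$. Then $\phi_b(\theta_i)=\kappa'r_n(G_b'u+o(1))$, so $t(\theta_i)=O(r_n)$ and $\theta_i$ is shallow. Uniformly in $i$,
\begin{equation}\label{points}
\dist(\theta_i,\Theta_0)\ge(\kappa'-o(1))r_n,\qquad
\sum_b\mu_b^2=\big((\kappa')^{(d+4)/2}J(\theta_0,u)+o(1)\big)\log n .
\end{equation}
The second statement is (\ref{info}). For the first, note that near $\theta_0$ the function $\sum_b\lambda_b\phi_b$ is nonnegative on $\Theta_0$ and has gradient $-u+o(1)$, while at $\theta_i$ it equals $-(\kappa'+o(1))r_n$.

By Assumption \ref{regular}(iii), each $x_b(\cdot)$ is an immersion on the manifold at $\theta_0$. The points $x_b(\theta_i)$ are thus at least $ch_n\log n$ apart. The violations of $\theta_i$ occur within $O(\sqrt{r_n})=o(h_n\log n)$ of its wells, so the tilts $\zeta_{\theta_i}$ have disjoint supports.

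If $(\kappa')^{(d+4)/2}J(\theta_0,u)<2(p-k)/(d+4)$, then Lemma \ref{disjoint} applies to these tilts, by (\ref{tilt}) and (\ref{points}). Under each $Q_{\theta_i}$, the region $\tilde\cC_n$ meets $\{\theta_1,\dots,\theta_N\}$ with probability at least $\pi$. It therefore does so under $P$ with probability at least $\pi-o(1)$. By the definition of $\kappa$, we can choose $\theta_0$, $u$ and such a $\kappa'$ with $\kappa'>\kappa-\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{intervalthm}]
The moment functions lie in bounded, pointwise measurable VC subgraph classes, which gives Assumption \ref{basic}(i). The continuity and smoothness conditions are immediate, and $g_L<g_H$ prevents both components from vanishing at once.

In the mean model, $G_b=\pm(1,x_b')'$, so affine independence gives Assumption \ref{regular}(ii). The Hessian $H_b$ is positive semidefinite at an interior minimum, and nonsingular by assumption. The mixed derivative sends $v\in\mathbb R^p$ to $\pm v_{-1}$. If $v_{-1}=0$ and $G_b'v=0$, then $v=0$. This gives Assumption \ref{regular}(iii).

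In the quantile model, $\bar m_1(\theta,x)=\Phi(\theta,x)(g_H(x)-l_\theta(x))$, where $\Phi$ is the average of the conditional density between $l_\theta(x)$ and $g_H(x)$. The function $\Phi$ is positive and twice continuously differentiable, and the same form holds for $\bar m_2$. At a contact, the second factor and its $x$ gradient vanish. Hence $G_b$, $H_b$ and the mixed derivative restricted to $G_b^\perp$ are those of the mean model multiplied by $\Phi$, while $\sigma_b^2=\tau(1-\tau)$. The assumptions follow as before, and $J$ is as in the mean model with variance $\tau(1-\tau)/\Phi^2$.

For $d=1$ we have $p=2$, so only points with $k(\theta)=1$ contribute to $\kappa$. At these points $u=-G_1/\|G_1\|$. The formula follows from $c_1=16\sqrt2/15$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ks}]
\emph{Step 1: $c_0\ge\sqrt{2\psi}$.} Suppose not, and choose $\psi'<\psi$ and $z>0$ with $c_0<z<\sqrt{2\psi'}$. Let $(j,x_0)$ be a contact of some $\theta_0\in\Theta_0$. Within $1/\log n$ of $x_0$ there are $N=n^{\psi'+o(1)}$ disjoint cubes $A_i$ of volume $n^{-\psi'}$. Put
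\[
U_i=(m_j(W,\theta_0)-\bar m_j(\theta_0,X))1_{A_i},\qquad \zeta_i=-z\sqrt{\log n/n}\;U_i/\|U_i\|_{P,2}.
\]
These tilts satisfy the conditions of Lemma \ref{disjoint}. The $i$th lowers the mean of $m_j(W,\theta_0)1_{A_i}$ by $z\sqrt{\log n/n}\,\|U_i\|_{P,2}$. Under the tilted distribution, Chebyshev's inequality shows that the sampling error of this mean is $O_P(\|U_i\|_{P,2}/\sqrt n)$, and that $\hat\sigma_j(\theta_0,A_i)\vee\underline\sigma_n=(1+o_P(1))\|U_i\|_{P,2}$, uniformly in $i$. So the event in (\ref{c0}) with $Q=P$ has probability tending to one under each tilted distribution. By Lemma \ref{disjoint} the same holds under $P$, which contradicts (\ref{c0}).

\emph{Step 2: a partial tilt.} Fix $\theta_0$, $k$ and $u$ as in the proof of Theorem \ref{exact}(ii). Let $0<z_1<\sqrt{2(p-k)/(d+4)}$ and $z_2=\sqrt{2\psi}$. Construct the points $\theta_i$ of that proof with
\[
\kappa'=\big((z_1+z_2)^2/J(\theta_0,u)\big)^{2/(d+4)}.
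\]
Let $Q_i$ have density $1+\frac{z_1}{z_1+z_2}\zeta_{\theta_i}$. These tilts satisfy the conditions of Lemma \ref{disjoint}. Step 3 shows that $Q_i(\theta_i\in\cC_n^{KS}(c))\to1$ uniformly in $i$. The lemma and (\ref{points}) then give $d_H(\cC_n^{KS}(c),\Theta_0)\ge(\kappa'-o(1))r_n$ with $P$-probability tending to one.

Assumption \ref{regular}(iii) implies $p-k\le d$, so $(z_1+z_2)^2\ge\Xi z_1^2$. The theorem follows on letting $z_1$ approach its upper bound and taking the supremum over $\theta_0$ and $u$.

\emph{Step 3: acceptance under $Q_i$.} All statements in this step are under $Q_i$ and uniform in $i$, and $m_j$ is evaluated at $\theta_i$. By (\ref{c0}), pairs $(j,A)$ with $E_{Q_i}m_j1_A\ge0$ do not cause rejection, with probability tending to one.

Suppose that $E_{Q_i}m_j1_A<0$. The conditional mean of $m_j$ is at least $-Cr_n$ everywhere. By Assumption \ref{wells}(i) and (F2), it is at least $r_n$ outside a set of volume $O(r_n^{d/2})$. Hence $|A|=O(r_n^{d/2})$. Also, $A$ meets the support of some $v_b$ with $j_b=j$, so $A$ lies in a ball of radius $C\sqrt{r_n}$ around $x_b$. On this ball, the negative part of the conditional mean is $\frac{z_2}{z_1+z_2}v_b$. Fix a small $\delta>0$.

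First let $|A|\ge\delta r_n^{d/2}$. Apply (\ref{vw}) to the functions $m_j1_A$ and $m_j^21_A$, with $A$ ranging over cubes in the ball. Their sample means have errors that are uniformly $O_P((r_n^{d/2}/n)^{1/2})$. Hence $\hat\sigma_j^2(\theta_i,A)=(1+o_P(1))\sigma_b^2P(X\in A)$, and the studentized sampling error is $O_P(n^{-1/2})$. By the Cauchy--Schwarz inequality and (\ref{points}),
\[
-E_{Q_i}m_j1_A\le(z_2+o(1))\,\sigma_b\sqrt{P(X\in A)}\sqrt{\log n/n}.
\]
Since $z_2\le c_0<c$, these cubes do not cause rejection.

Now let $|A|<\delta r_n^{d/2}$. By (\ref{c0}), it suffices to bound the studentized drift, which is at most $Cr_n|A|/(\hat\sigma_j(\theta_i,A)\vee\underline\sigma_n)$, by $(c-c_0)\sqrt{\log n/n}$. If $n|A|<(\log n)^2$, the lower bound on $\underline\sigma_n$ makes it $o(\sqrt{\log n/n})$. Otherwise, $A$ contains a dyadic cube $A'$ with $|A'|\ge4^{-d}|A|$. Lemma \ref{unif}, applied to $m_j^2$ on all such dyadic cubes, gives
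\[
\hat\sigma_j^2(\theta_i,A)\ge(1-E_n1_A)\,E_nm_j^21_{A'}\ge|A|/C
\]
simultaneously, with probability tending to one. The studentized drift is then at most $C\sqrt\delta\,r_n^{1+d/4}=C\sqrt\delta\sqrt{\log n/n}$, with $C$ free of $\delta$. Taking $\delta$ small completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. and X. Shi (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81, 609--666.

Andrews, D. W. K. and G. Soares (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica} 78, 119--157.

Armstrong, T. B. (2014a). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181, 92--116. arXiv:1112.1023.

Armstrong, T. B. (2014b). A note on minimax testing and confidence intervals in moment inequality models. arXiv:1412.5656.

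Armstrong, T. B. (2018). On the choice of test statistic for conditional moment inequalities. \emph{Journal of Econometrics} 203, 241--255.

Armstrong, T. B. and H. P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics} 194, 24--43.

Beresteanu, A. and F. Molinari (2008). Asymptotic properties for a class of partially identified models. \emph{Econometrica} 76, 763--814.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24, 295--300.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique} 334, 495--500.

Chernozhukov, V., H. Hong and E. Tamer (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica} 75, 1243--1284.

Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81, 667--737.

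Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34, 186--227.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 441--444.

Datta, A., S. Mukherjee and B. Sen (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.

D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 423--449.

D\"umbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29, 124--152.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.

Imbens, G. W. and C. F. Manski (2004). Confidence intervals for partially identified parameters. \emph{Econometrica} 72, 1845--1857.

Kaido, H. and A. Santos (2014). Asymptotically efficient estimation of models defined by convex moment inequalities. \emph{Econometrica} 82, 387--413.

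Romano, J. P. and A. M. Shaikh (2010). Inference for the identified set in partially identified econometric models. \emph{Econometrica} 78, 169--211.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
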